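# WEISFEILER–LEMAN MEETS THE BIRTHDAY BOUND: THE COST OF COMPLETE EQUIVARIANT REWIRING ON SURFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how sparse an equivariant architecture can be if it must distinguish all graphs cellularly embedded on closed oriented surfaces. For a graph with $m$ darts (oriented edges), the known complete Weisfeiler–Leman test on darts maintains all $m^2$ pairs. We consider networks that may rewire the input adaptively, pool globally and share random bits, but can compare dart names only for equality. Their cost is the number of dart pairs they ever form. We prove the following, with costs stated up to polylogarithmic factors. (i) A randomized test with one-sided error separates embedded graphs of any genus in $O(\log m)$ rounds, with cost and running time $m^{3/2}$. (ii) With unrestricted computation on features, a network that never errs identifies every embedded graph. Its cost is $m$ on the sphere, $m^{3/2}$ on the torus, and $m+g^{3/2}$ in expectation in genus $g\ge2$. (iii) In this model the bounds are optimal for the sphere, for the torus, and for the range of genera $2,\dots,g$ with $g\le m$, even if errors are allowed. The lower bound holds because equivariance turns the identification of a toroidal grid into a generic discrete logarithm problem.

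## 1 INTRODUCTION

We determine the cost of complete equivariant message passing on embedded graphs. Anonymous (2027) showed that an embedding collapses the Weisfeiler–Leman (WL) hierarchy: 2-WL on darts, called 2-TWL$^{\mathcal D}$, and 3-WL on vertices distinguish all non-equivalent embedded graphs. The same work shows that these dimensions cannot be lowered, and that its sparse tests fail on small examples. A practitioner is thus offered linear size without completeness, or completeness at quadratic size and roughly cubic time.

Optimality of the dimension does not settle this trade-off. A network need not keep all pairs. It can select some, compose them into new ones, and adapt these choices to what it has seen. We ask how many pairs are really needed. To this end we define *equivariant rewiring networks* (ERNs), which may do all of this, but cannot break symmetry by inspecting the names of darts. The cost of an ERN is the number of dart pairs it forms.

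We (i) introduce *Birthday Weisfeiler–Leman* (BWL). Every dart follows the same roughly $\sqrt m$ random walks and records which of them end at the same place. This separates any two non-equivalent embedded graphs with high probability, in time $O(m^{3/2}\log^2m)$. We (ii) construct an ERN that outputs the equivalence class of its input without error, at a cost governed by the genus. This construction bounds only the number of pairs and uses exhaustive search on features. We (iii) prove lower bounds for all ERNs that match up to polylogarithmic factors. Table 1 lists the results.

Table 1: Number of dart pairs needed for embedded graphs with at most $m$ darts. Upper bounds are expected costs without error. Lower bounds hold for all ERNs, even with error probability $1/3$. The symbol $\tilde O$ hides polylogarithmic factors.

| Surfaces | 2-TWL$^{\mathcal D}$ | Upper bound | Lower bound |
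|---|---|---|---|
| Sphere | $m^2$ | $O(m\log m)$ | $\Omega(m)$ |
| Torus | $m^2$ | $O(m^{3/2}\log^2m)$ | $\Omega(m^{3/2})$ |
| Genus $2,\dots,g$, where $g\le m$ | $m^2$ | $\tilde O(m+g^{3/2})$ | $\Omega(m+g^{3/2})$ |
| All | $m^2$ | $\tilde O(m^{3/2})$ | $\Omega(m^{3/2})$ |

In particular, the torus is the only closed oriented surface that admits no complete ERN of nearly linear cost. Ordinary algorithms decide equivalence on the torus in linear time, so the extra factor $\sqrt m$ is caused by equivariance.

Section 2 reviews related work and Section 3 defines the model. Section 4 presents BWL. Section 5 states the upper and lower bounds, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Related work

**WL and sparse architectures.** Grohe & Verbitsky (2006) proved that a fixed WL dimension identifies rotation systems in logarithmically many rounds. Anonymous (2027) determined the optimal dimensions. Both arguments rest on words that close up at one dart and not at another, and so does BWL. Sparse variants of higher-order WL were developed by Morris et al. (2020). Dimitrov et al. (2023) obtain an efficient complete architecture for abstract planar graphs from a classical isomorphism algorithm. Aamand et al. (2022) use randomness to simulate WL by small networks. Eitan et al. (2025) show by covering arguments that higher-order message passing confuses certain tori. Our lower bound measures how much rewiring is needed to overcome such obstructions.

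**Isomorphism of maps.** Without an equivariance requirement, equivalence can be decided in linear time on each fixed surface (Kawarabayashi et al., 2020), and in time $O(m^2/\log m)$ in general (Brodnik et al., 2019). Kawarabayashi et al. conjecture that time $O(m^{2-\varepsilon})$ is impossible for unbounded genus. BWL shows that this fails if randomized algorithms with one-sided error are admitted. We do not claim that the exponent $3/2$ is optimal for unrestricted algorithms.

**Choiceless and generic computation.** Our model follows the spirit of anonymous networks (Angluin, 1980), choiceless computation (Blass et al., 1999) and Deep Weisfeiler Leman (Grohe et al., 2021), with a finer cost measure. The square root is familiar from the baby-step giant-step method (Shanks, 1971) and from lower bounds for generic groups (Babai & Szemerédi, 1984; Nechaev, 1994; Shoup, 1997). We combine the collision count of those lower bounds with Angluin's lifting argument. Our construction of random words adapts the idea of alternately powering and sparsifying a graph (Rozenman & Vadhan, 2005; Cheng et al., 2015). Here whole permutations must be sampled, because sampling single edges breaks symmetry. Verifying a guessed group through a short presentation goes back to Babai & Szemerédi (1984).

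## 3 Background

**Embedded graphs.** Graphs are finite, simple and connected, have at least one edge, and are cellularly embedded on a closed connected oriented surface. Equivalence means orientation-preserving homeomorphism of pairs. Let $D$ be the set of darts and let $m=|D|$. The permutation $\sigma$ rotates a dart around its tail, and $\tau$ reverses it. Two embedded graphs are equivalent exactly when their dart structures $(D,\sigma,\tau)$ are isomorphic (Edmonds, 1960; Anonymous, 2027, Lemma 3.4). Vertices, edges and faces correspond to the cycles of $\sigma$, $\tau$ and $\sigma\tau$. The genus $g$ therefore satisfies

$$2-2g=\operatorname{cyc}(\sigma)+\operatorname{cyc}(\tau)+\operatorname{cyc}(\sigma\tau)-m. \tag{1}$$

**Words and programs.** A tuple of $d$ permutations of a set $F$ is an action of the free group on $d$ letters. We write $x^w$ for the image of $x$ under a word $w$, and call $w$ a *loop* at $x$ if $x^w=x$. Points $x,y$ of two transitive actions have the same loops exactly when an isomorphism of the actions sends $x$ to $y$. A transitive action is *regular* if all its points have the same loops. It is then the action of a group of order $|F|$ on itself by right multiplication.

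A *program* starts from the letters and the empty word. Each instruction multiplies two earlier words or inverts one. Its *length* is the number of instructions, and its *depth* is the length of a longest chain of dependent instructions.

**Equivariant rewiring networks.** Darts take their names from an infinite pool. A name occurring in data is an *address*. A *plain value* is any datum without addresses, such as a color or a real vector. *Terms* are built from addresses and plain values by forming finite tuples and multisets. A function on terms is *name-blind* if it commutes with every permutation of the pool. Such a function can copy addresses and test them for equality, but cannot invent or order them.

**Definition 3.1** (ERN)**.** An *equivariant rewiring network* consists of a random plain value called the *seed*, a name-blind function, and a stopping rule. The initial state of a dart $x$ is $(x,x^\sigma,x^{\sigma^{-1}},x^\tau,\text{seed})$. Each round has two steps.

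1. Every dart applies the function to its state. This produces finitely many *messages*, each a term sent to an address in the state. It also produces one plain value to *post*, and finitely many plain values to *request*. The multiset of all posts is the *board*.
2. Every dart appends to its state the multiset of messages it received, the board, and, for each request, the set of darts that posted the requested value.

The stopping rule reads the seed and the boards, and decides when to halt and which plain value to output. The network must halt with probability one. The *cost* of a run is the number of pairs $(x,y)$ such that $y$ occurs in the final state of $x$.

For every seed, equivalent inputs give the same output. An ERN *separates* a class if any two non-equivalent members, run with the same seed, receive different outputs with probability at least $2/3$.

Rounds and computation on plain values are free. If the darts in a set $F$ know their images under given permutations of $F$, they can evaluate a program on these permutations. Each instruction costs $O(|F|)$, and each level of depth takes $O(1)$ rounds.

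*Remark* 3.2 (Scope). Consider an architecture whose features form tables indexed by tuples of boundedly many darts. Suppose it builds new tables by transforming, filtering, joining and aggregating rows. An ERN simulates it by storing each row at every dart that the row mentions. Joins and aggregations on a common dart are then local. Aggregations on features alone use the board, and joins on features alone use requests. The cost is $O(m)$ plus a constant times the total number of rows in all intermediate tables.

Vertices, edges and faces can be represented by their sets of darts. This has constant overhead when degrees and face lengths are bounded, as in our hard instances. The lower bound thus applies to message passing, sparse higher-order networks, subgraph networks and rewiring schemes built from these operations.

It does not apply to independent random node features, to tie-breaking by index, or to external routines such as eigensolvers. Indeed, once a single dart can be elected, it can collect the entire input at cost $O(m)$.

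## 4 THE BIRTHDAY WEISFEILER–LEMAN TEST

A dart is characterized by its loops, but a long random word is a loop with probability only about $1/m$. Testing words one at a time would therefore require about $m$ addresses per dart. However, $t$ addresses $x^{w_1},\dots,x^{w_t}$ test all the words $w_iw_j^{-1}$ at once. We call the equality pattern

$$\operatorname{sig}(x)=\{(i,j):x^{w_i}=x^{w_j}\}$$

the *signature* of $x$.

**Lemma 4.1.** *Let $s\ge2$ and $1\le d\le2s^{1/3}$. There is a random program on $d$ letters, depending only on $d$ and $s$, with $t=O(\sqrt s)$ output words and the following properties.*

1. *Its depth is $O(\log s)$ and its length is $\tilde O(\sqrt s)$. For bounded $d$, its length is $O(\sqrt s\log s)$.*
2. *Let $x,y$ be points of transitive actions on at most $s$ points each. If $x$ and $y$ have different loops, then $\operatorname{sig}(x)\ne\operatorname{sig}(y)$ with probability at least $1/3$.*

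The difficulty is that random walks may take polynomially many steps to mix, far more than the allowed length. We therefore construct new generators in a constant number of stages, each improving the spectral gap by a power of $s$. See Appendix A.

**Definition 4.2** (Birthday Weisfeiler–Leman)**.** Given $0<\delta\le1/2$, BWL draws $K=\lceil3\ln(m/\delta)\rceil$ independent copies of the program of Lemma 4.1, with $d=2$ and $s=m$. It evaluates them on $\sigma,\tau$, colors each dart by its $K$ signatures, and outputs the multiset of colors.

**Theorem 4.3.** *BWL is an ERN with $O(\log m)$ rounds. Its cost and its sequential running time are $O(m^{3/2}\log m\log(m/\delta))$. Equivalent embedded graphs always receive the same output. Two non-equivalent embedded graphs receive different outputs with probability at least $1-\delta$.*

*Proof.* Each instruction takes time $O(m)$. A signature is encoded in time $O(t)$ by listing, for each $i$, the least $j$ with $x^{w_j}=x^{w_i}$. The colors can then be radix sorted. This gives the resource bounds.

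Inputs of different sizes have different outputs. For non-equivalent inputs of equal size, fix a dart $x$ of the first. No dart of the second has the same loops as $x$. Hence the color of $x$ occurs in the second with probability at most $m(2/3)^K\le\delta$. □

## 5 The Cost of Completeness

We now remove the error, account for the surface, and show that no ERN does substantially better.

### 5.1 A Complete Network

**Theorem 5.1.** *There is an ERN that outputs the equivalence class of every embedded graph and never errs. On an input with $m$ darts and genus $g$, its cost is*

1. *$O(m\log m)$ if $g=0$;*
2. *$O(m^{3/2}\log^2m)$ if $g=1$;*
3. *$\tilde O(m+g^{3/2})$ in expectation if $g\ge2$.*

*For $g\le1$ it makes no use of the seed.*

Color refinement exhibits the input as a branched cover of a known quotient, so it remains to identify an action on a single color class. The Riemann–Hurwitz formula bounds the size of this class by $O(g+1)$, except on the torus and in some cases where the cover is already determined.

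On this class, the signatures either refine the coloring or suggest a finite group that acts regularly. The network then verifies the suggestion, using a presentation whose size is about the square root of the group order. For $g\ge2$, the proof uses two published consequences of the classification of finite simple groups. See Appendix B.

### 5.2 The Lower Bound

**Theorem 5.2.** *There are constants $c>0$ and $m_0$ such that the following hold for all $m\ge m_0$.*

1. *An ERN that separates the embedded graphs on the torus with at most $m$ darts has expected cost at least $cm^{3/2}$ on one of them.*
2. *Let $2\le g\le m$. An ERN that separates the embedded graphs with at most $m$ darts and genus between $2$ and $g$ has expected cost at least $c(m+g^{3/2})$ on one of them.*

The hard instances are covers $M_a$ of a fixed embedded graph, with deck group $\mathbb Z_p$ for a prime $p$. Two fixed closed walks shift the sheets by $1$ and by $a$. Whenever one dart learns an address, all its $p$ translates must do the same. A network of cost $pT$ therefore handles only $T$ addresses up to translation. It learns nothing about $a$ unless two of them coincide by accident, which happens for only $O(T^2)$ values of $a$.

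The same argument applies to a concrete topological prediction task. The *edge-width* of an embedded graph is the length of its shortest non-contractible cycle.

**Corollary 5.3.** *Suppose an ERN computes the edge-width of every embedded graph on the torus with at most $m$ darts, with success probability at least $2/3$. Then its expected cost is $\Omega(m^{3/2})$ on one of them.*

Both proofs are in Appendix C.

### 5.3 Summary of the Results

Since $g\le m$, Theorems 5.1 and 5.2 give all entries of Table 1. The lower bound for the sphere is immediate, because every dart knows its own address.

**Theorem 5.4.** *The least worst-case expected cost of an ERN that separates all embedded graphs with at most $m$ darts is $m^{3/2+o(1)}$. On a fixed closed oriented surface it is $m^{3/2+o(1)}$ for the torus and $m^{1+o(1)}$ otherwise. The same statements hold for ERNs that never err.*

## 6 Conclusions and Future Work

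Complete equivariant rewiring on embedded graphs has exponent $3/2$, strictly between the sizes of the first two WL levels on darts. Three questions remain.

- We do not know whether a deterministic ERN attains this exponent for unbounded genus.
- For a single genus $g\ge2$, our hard instances require $g-1$ to be prime. The cost for other individual genera may depend on the arithmetic of $g$.
- Our results are asymptotic, and the constants in Lemma 4.1 are large. We have not evaluated birthday signatures experimentally.

## A Proof of Lemma 4.1

We use the matrix Chernoff bound (Tropp, 2012). Let $X_i$ be independent positive semidefinite $N\times N$ matrices of norm at most $R$, and let $\nu$ be the least eigenvalue of $\sum_i\mathbb EX_i$. Then $\sum_iX_i\succeq(\nu/2)I$ except with probability at most $Ne^{-\nu/(8R)}$.

### A.1 The Program

A *step* over a list $S$ of words picks a uniformly random entry $u$. It returns $u$, $u^{-1}$ or the empty word, with probabilities $1/4$, $1/4$ and $1/2$. A *walk* is a product of independent steps.

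Put $L=32\lceil s^{1/6}\rceil$ and $t=\lceil4\sqrt s\rceil+1$. Choose integers $\kappa,\ell=O(\log s)$ with

$$\frac{L}{\kappa!}\le\frac1{64s^5},\qquad s^2\Big(\frac{15}{16}\Big)^{\ell}\le\frac1{100t}.$$

The list $S_0$ contains each letter $\lceil L/d\rceil$ times. For $0\le j<30$, the list $S_{j+1}$ consists of $\lceil128\kappa|S_j|\ln(1000s^2)\rceil$ independent walks of length $L$ over $S_j$. The outputs $w_1,\dots,w_t$ are independent walks of length $\ell$ over $S_{30}$.

We have $L\le|S_j|=\tilde O(d+L)$ for all $j$. The length is therefore $\tilde O((d+L)L)+O(t\ell)$. The first term is $\tilde O(\sqrt s)$ in general and $\tilde O(s^{1/3})$ for bounded $d$. Multiplying along balanced trees gives depth $O(\log s)$. This proves the first assertion.

### A.2 The Spectral Gap

Let $\Omega$ be the orbit of $(x,y)$ in the product action, so $2\le|\Omega|\le s^2$. We work on the space of real functions on $\Omega$ with sum zero. Let $P_w$ be the orthogonal operator induced by $w$, and put

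$$\Delta_w=\tfrac14(I-P_w)^{\top}(I-P_w)=\tfrac14(2I-P_w-P_w^\top).$$

Then $0\preceq\Delta_w\preceq I$. Let $\Delta_S$ be the average of $\Delta_u$ over the entries of $S$, and let $\lambda(S)$ be its least eigenvalue. The expected operator of a step over $S$ is $I-\Delta_S$.

A unit vector $f$ with sum zero takes two values that differ by at least $|\Omega|^{-1/2}$. The corresponding points are joined by a simple path of fewer than $|\Omega|$ edges labeled by letters. By Cauchy–Schwarz, the squared differences of $f$ along this path sum to at least $|\Omega|^{-2}$. Hence

$$\lambda(S_0)\ge\frac1{4ds^4}\ge\frac1{8s^5}.$$

**Lemma A.1.** *Fix $S=S_j$ with $\lambda(S)\ge1/(8s^5)$. With probability at least $0.999$,*

$$\lambda(S_{j+1})\ge\min\{2s^{1/6}\lambda(S),\,1/16\}.$$

*Proof.* Let $w$ be a walk of length $L$ over $S$, and put $M=\mathbb E\Delta_w$. Since $1-(1-z)^L\ge\frac12\min\{Lz,1\}$ on $[0,1]$,

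$$M=\tfrac12\big(I-(I-\Delta_S)^L\big)\succeq\tfrac14\min\{L\Delta_S,I\}, \tag{2}$$

where the minimum is applied to the eigenvalues. In particular $M\succeq I/(32s^5)$.

Let $u_1,\dots,u_L$ be the entries picked by $w$. Call $w$ *good* if no position of $S$ is picked $\kappa$ or more times. As $|S|\ge L$, this fails with probability at most

$$|S|\binom L\kappa|S|^{-\kappa}\le\frac L{\kappa!}\le\frac1{64s^5}.$$

Telescoping gives $\|(I-P_w)f\|\le\sum_i\|(I-P_{u_i})f\|$. For good $w$, Cauchy–Schwarz then yields

$$\Delta_w\preceq L\sum_i\Delta_{u_i}\preceq\kappa|S|\,L\Delta_S.$$

Write $f=f_1+f_2$, where $f_1$ is the component in the eigenspaces of $L\Delta_S$ with eigenvalue at most $1$. Apply the last bound to $f_1$, and apply $\Delta_w\preceq I$ to $f_2$. By (2),

$$f^\top\Delta_wf\le2f_1^\top\Delta_wf_1+2f_2^\top\Delta_wf_2\le8\kappa|S|\,f^\top Mf.$$

Let $X_w=M^{-1/2}\Delta_wM^{-1/2}$ for good $w$, and let $X_w=0$ otherwise. Then $\|X_w\|\le8\kappa|S|$. Discarding the other walks lowers $\mathbb E\Delta_w$ by at most $I/(64s^5)\preceq M/2$, so $\mathbb EX_w\succeq I/2$.

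Apply the matrix Chernoff bound to the walks in $S_{j+1}$. It gives $\Delta_{S_{j+1}}\succeq M/4$ except with probability

$$s^2\exp\big(-|S_{j+1}|/(128\kappa|S|)\big)\le0.001.$$

The claim now follows from (2) and the choice of $L$. □

Thirty applications give $\lambda(S_{30})\ge1/16$ with probability at least $0.97$.

### A.3 The Collision

Condition on a list $S_{30}$ with this gap. Each transition probability of a walk of length $\ell$ is within $(15/16)^\ell$ of $1/|\Omega|$. By the choice of $\ell$, the sequence $(x^{w_i},y^{w_i})_{i\le t}$ is within total variation distance $0.01$ of $t$ independent uniform points of $\Omega$.

By symmetry, assume that some loop at $x$ is not a loop at $y$. The fibers of the projection of $\Omega$ to its first coordinate then have a common size $k\ge2$.

Among $t$ uniform points, two have the same first coordinate with probability at least $1-e^{-t(t-1)/(2s)}\ge1-e^{-8}$. Given all first coordinates, the first such pair has different second coordinates with probability $1-1/k\ge1/2$. In that event the signatures differ. The overall probability is at least $0.97\,(0.49-0.01)>1/3$. □

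## B Proof of Theorem 5.1

### B.1 The Quotient

The network works in *passes*, starting from the constant coloring.

**Refinement.** Each dart repeatedly appends the colors of $x^\sigma$ and $x^\tau$ to its own, until the board shows that the number of colors has stopped growing. No addresses are sent. Now $\sigma$ and $\tau$ induce permutations of the set $Q$ of colors. These act transitively, so all color classes have a common size $s$. The board displays $Q$ and its two permutations. All darts can therefore make the same choices in $Q$.

**Branching.** Let $\rho\in\{\sigma,\tau,\sigma\tau\}$, and let $c$ be a cycle of $\rho$ on $Q$. Every $\rho$-cycle of darts above $c$ has length $r|c|$ for an integer $r$. We compute $\min\{r,7\}$ as follows. Choose one color on $c$. Each dart of that color sends its address $6|c|$ steps along $\rho$ and observes when it first returns, if at all. It then circulates the answer. Every dart sees at most six additional addresses for each $\rho$.

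If the answers split a color class, we add them to the colors and start a new pass. Otherwise every cycle $c$ has a well-defined value $e_c\in\{1,\dots,7\}$. We call $c$ *branched* if $e_c>1$, and let $b$ be the number of branched cycles.

Whenever a class is split, the next pass replaces $s$ by a proper divisor. There are thus at most $1+\log_2m$ passes.

**Generators.** Form the graph on $Q$ with edges $q\to q^\sigma$ and $q\to q^\tau$. Attach a disk along each cycle of $\sigma$, $\tau$ and $\sigma\tau$. This gives a closed oriented surface, whose genus $h$ satisfies (1) with $Q$ in place of $D$.

Choose a rooted spanning tree, and let $F$ be the color class of its root. Each $x\in F$ sends its address down its lift of the tree. Every dart receives exactly one address, which identifies $D$ with $Q\times F$. Each edge of the quotient now carries a permutation of $F$, its *voltage*. Tree edges carry the identity. The darts of $F$ learn their images under all voltages at total cost $O(m)$.

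Remove the open disks of the branched cycles, or one arbitrary disk if $b=0$. The non-tree edges connect all disks in the dual graph. Among them choose a dual spanning forest rooted at the removed disks, and collapse the other disks through its edges. What remains is the tree together with

$$d=2h-1+\max\{b,1\}$$

further edges. These freely generate the fundamental group $\Pi$ of the punctured surface.

The voltage around each collapsed disk is trivial, because its cycle has $e_c=1$. Hence the voltages $g_1,\dots,g_d$ of the remaining edges determine all the others, through words known from the quotient. They act transitively on $F$, and the isomorphism type of $(F,g_1,\dots,g_d)$ determines the input up to equivalence. So far the pass has cost $O(m)$.

**Lemma B.1.** *One of the following holds, and the network can determine a case that does.*

- *(a) The action of $\Pi$ on $F$ is determined by the quotient, the $e_c$ and $s$.*
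- *(b) We have $g=1$ and $d\le4$. The action factors through a known extension of $\mathbb Z^2$ by a cyclic group of order at most $6$.*
- *(c) We have $s\le840|g-1|$ and $ds=O(g+1)$.*

*Proof.* Put $\mu=2h-2+\sum_c(1-1/e_c)$. At most $s/e_c$ cycles lie above $c$, with equality if $e_c\le6$. Applying (1) to $D$ and $Q$ gives

$$2g-2\ge s\mu, \tag{3}$$

with equality if all $e_c\le6$. Moreover, $\mu\ge2h-2+b/2$ implies $d\le2\mu+4$.

*Case 1: $\mu\le0$ and some $e_c=7$.* Then $h=0$, and the other cycles contribute at most $8/7$ to the sum. So either $b\le2$, or $b=3$ and the other two branched cycles have $e_c=2$.

If $b\le2$, then $\Pi$ is cyclic and has at most one transitive action on $s$ points. If $b=3$, then $\Pi$ is generated by two loops that act as fixed-point-free involutions. By transitivity they form a single alternating cycle on $s$ points. This gives (a).

*Case 2: $\mu=0$ and all $e_c\le6$.* Then $g=1$ and $d\le4$. The action factors through the quotient of $\Pi$ by the $e_c$-th powers of the boundary loops. Either $h=1$ and $b=0$, or $h=0$ and the branching orders are $(2,2,2,2)$, $(3,3,3)$, $(2,4,4)$ or $(2,3,6)$. The corresponding groups are the five orientation-preserving wallpaper groups. This gives (b).

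*Case 3: otherwise.* Either $\mu>0$, or $\mu<0$ and equality holds in (3). In both situations $s|\mu|\le|2g-2|$. Since $420\mu$ is a nonzero integer, $s\le840|g-1|$. Finally, $ds\le2s\mu+4s=O(g+1)$. This gives (c). □

### B.2 Verifying a Group

We use three published results about groups of order $s$. The last two depend on the classification of finite simple groups.

- Every element can be obtained from any generating set by a program of length $O(\log^2s)$ (Babai & Szemerédi, 1984).
- If $s$ is neither $1$ nor prime, there is a proper subgroup of order at least $\sqrt s$ (Lev, 1992).
- There are at most $s^{O(\log^2s)}$ such groups up to isomorphism (Pyber, 1993).

A *certificate* for a group $\Gamma$ consists of a generating set $X\ni1$ and a set $R$ of pairs $(u,v)\in X^2$ with $uv\in X$. We require the following property. If $\psi$ maps $X$ to a group, $\psi(1)=1$, and $\psi(u)\psi(v)=\psi(uv)$ for all $(u,v)\in R$, then $\psi$ extends to a homomorphism on $\Gamma$. The *size* of the certificate is $|X|+|R|$.

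A certificate remains one if we add a product $uv$ with the pair $(u,v)$, or an inverse $u^{-1}$ with the pair $(u,u^{-1})$. By the first result above, any element can thus be inserted at an additional size of $O(\log^2s)$.

**Lemma B.2.** *Every group $\Gamma$ of order $s\ge2$ has a certificate of size $O(\sqrt s\log^3s)$.*

*Proof.* If $s$ is prime, take a generator $\gamma$ and the $O(\log s)$ multiplications that compute $\gamma^s=1$ by repeated squaring.

Otherwise choose a proper subgroup $H$ of index at most $\sqrt s$, a right transversal $U\ni1$, and a generating set $A$ of $\Gamma$ with $|A|\le\log_2s$. For $u\in U$ and $a\in A$, write $ua=h_{u,a}u'$ with $h_{u,a}\in H$ and $u'\in U$. Take a certificate for $H$ by induction, and insert all the $h_{u,a}$. Then add the elements of $U\cup UA$ and the pairs $(u,a)$ and $(h_{u,a},u')$.

Let $\psi$ respect all pairs. Its restriction to the enlarged certificate for $H$ extends to a homomorphism $\psi_H$. Define $\Psi(zu)=\psi_H(z)\psi(u)$ for $z\in H$ and $u\in U$. Then

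$$\Psi(zua)=\psi_H(z)\psi(h_{u,a})\psi(u')=\psi_H(z)\psi(u)\psi(a)=\Psi(zu)\psi(a).$$

Since $A$ generates the finite group $\Gamma$ and $\Psi(1)=1$, the map $\Psi$ is a homomorphism. It agrees with $\psi$ on the enlarged certificate for $H$, on $U$ and on $UA$.

This step adds size $O(\sqrt s\log^3s)$. As $|H|\le s/2$, summing over the recursion proves the bound. □

### B.3 Identifying the Action

A pass that has computed $g_1,\dots,g_d$ continues with the first applicable rule.

**Rule 1: case (a).** The action is known, and the network halts.

**Rule 2: $s\le840$ or $d>2s^{1/3}$.** All darts of $F$ request each other's addresses and exchange their images under the $g_i$. Each then knows the action and posts its isomorphism type. The cost is at most $s^2$. This is constant if $s\le840$. Otherwise we are in case (c), and $s^2\le(ds)^{3/2}=O(g^{3/2})$.

In the remaining rules $s>840$ and $1\le d\le2s^{1/3}$, so Lemma 4.1 applies.

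**Rule 3: case (b).** A subgroup of index $s$ in the wallpaper group meets $\mathbb Z^2$ in a lattice of index at most $s$. There are at most $s^3$ such lattices. The subgroup is generated by this lattice and one of its at most $6s$ cosets. There are therefore at most $6s^4$ candidate actions with a base point.

By Lemma 4.1 and a union bound, some outcome of $O(\log s)$ copies of the program gives all candidates different signatures. The network finds the first such outcome by exhaustive search and evaluates it on $F$. Any posted signature identifies the action. The cost is $O(s^{3/2}\log^2s)$.

**Rule 4: case (c).** A *candidate* is a group $\Gamma$ of order $s$ with a generating tuple $(\gamma_1,\dots,\gamma_d)$, up to isomorphism. By Pyber's bound there are $N\le s^{d+O(\log^2s)}$ candidates. The regular actions of distinct candidates have different loops. Choose $K\ge2$ with $N(2/3)^K\le1/2$ and $K=\tilde O(d)$. The network repeats the following *trial*.

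1. Evaluate $K$ fresh copies of the program of Lemma 4.1 on $F$, and post the signatures. If they are not constant on $F$, add them to the colors and start a new pass.
2. Otherwise take the first candidate whose regular action has the posted signatures. If there is none, the trial fails.
3. Take a certificate $(X,R)$ from Lemma B.2 and insert the $\gamma_i$. For each $u\in X\setminus\{1\}$, choose a program of length $O(\log^2s)$ that computes $u$ from the $\gamma_i$. Evaluate it on the $g_i$ to obtain a permutation $\psi(u)$ of $F$. Put $\psi(1)=\mathrm{id}$.
4. Check at every dart of $F$ that $\psi$ respects $R$ and that $\psi(\gamma_i)=g_i$ for all $i$. If so, accept the candidate and halt. Otherwise the trial fails.

An accepted candidate is always correct. Indeed, $\gamma_i\mapsto g_i$ then extends to a transitive action of $\Gamma$ on $F$. Since $|\Gamma|=|F|$, this is its regular action.

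Each trial ends the pass with probability at least $1/2$. If the action is not regular, two darts of $F$ have different loops, and step 1 separates them with probability at least $1-(2/3)^K$. If it is regular, then with probability at least $1/2$ only the true candidate matches in step 2, and this candidate passes all checks.

A trial executes $\tilde O(d\sqrt s)$ instructions. By case (c), its cost is $\tilde O(ds^{3/2})=\tilde O(g^{3/2})$.

*Proof of Theorem 5.1.* Every rule halts only with the correct action, from which the network reconstructs the equivalence class. There are $O(\log m)$ passes. Each costs $O(m)$ before the rules are applied, and makes at most two trials in expectation. For $g=0$, only Rules 1 and 2 can apply. For $g=1$, only Rules 1–3 can apply. For $g\ge2$, Rule 3 cannot apply. Only Rule 4 uses the seed. Adding the costs proves the theorem. □

## C Lower Bound Proofs

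### C.1 The Instances

Fix an embedded graph $B$ of genus $h\in\{1,2\}$, with dart set $D_B$ of size $\beta$. A surjection from the first homology group of the surface onto $\mathbb Z^2$ is represented by a map $\alpha:D_B\to\mathbb Z^2$. This map satisfies $\alpha(x^\tau)=-\alpha(x)$ and sums to zero around each face. Its sums along closed walks take all values in $\mathbb Z^2$.

For a surjection $\chi$ from $\mathbb Z^2$ onto a finite abelian group $A$, define a dart structure on $D_B\times A$ by

$$(x,v)^\sigma=(x^\sigma,v),\qquad(x,v)^\tau=\big(x^\tau,v+\chi(\alpha(x))\big).$$

This is a connected unbranched cover of $B$. It is therefore a simple embedded graph of genus $1+|A|(h-1)$. Translations by $A$ are automorphisms.

Let $p$ be prime. Let $\widehat M$ be the cover given by reduction $\mathbb Z^2\to\mathbb Z_p^2$. For $a\in\mathbb Z_p$, let $M_a$ be the cover given by $(i,j)\mapsto i+aj\in\mathbb Z_p$. The natural projection $\pi_a:\widehat M\to M_a$ commutes with $\sigma$ and $\tau$. We need two facts.

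**(F1)** *Two distinct darts of $\widehat M$ have the same image under $\pi_a$ for at most one $a$.* Indeed, for nonzero $(i,j)\in\mathbb Z_p^2$, the equation $i+aj=0$ has at most one solution.

**(F2)** *Each $M_a$ is equivalent to $M_{a'}$ for at most $\beta$ values $a'$.* Fix $x_0\in D_B$. A loop at $x_0$ with $\alpha$-sum $(i,j)$ is a loop at $(x_0,0)$ in $M_{a'}$ exactly when $i+a'j=0$. So the loops at this dart determine $a'$. By translation symmetry, the darts of $M_a$ have at most $\beta$ different sets of loops.

### C.2 The Reference Run

**Lemma C.1.** *Fix an ERN, a seed, and an integer $1\le T<p$. There is a set $Z\subseteq\mathbb Z_p$ with $|Z|\le T(T+1)/2$ such that one of the following holds.*

1. *The runs on all $M_a$ with $a\notin Z$ produce the same sequence of boards.*
2. *The runs on all $M_a$ with $a\notin Z$ have cost greater than $pT$.*

*Proof.* Define the *reference run* by running the network on $\widehat M$, but dividing all multiplicities on each board by $p$. This run commutes with the $p^2$ translations. In particular, each translation orbit contributes $p$ equal posts to the modified board. The reference run does not depend on $a$.

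Let $W_j$ be the set of pairs $(x,z)$ such that $x\in D_B$ and $z$ occurs in the state of $(x,0)$ after round $j$. These sets increase with $j$. Put $W_{-1}=\varnothing$. Let $r\ge0$ be the first round, if any, in which a request returns a nonempty set or $|W_r|>T$. Define $W$ as follows.

- If there is no such round, let $W=\bigcup_jW_j$.
- If a request returns a nonempty set in round $r$, let $W=W_{r-1}$.
- Otherwise choose $W_{r-1}\subseteq W\subseteq W_r$ with $|W|=T+1$.

Let $Z$ be the set of $a$ for which $\pi_a(z)=\pi_a(z')$ for some distinct $(x,z),(x,z')\in W$. By (F1), $|Z|\le T(T+1)/2$.

Fix $a\notin Z$. Before round $r$, the map $\pi_a$ is injective on the addresses in the state of each $(x,0)$. By translation, the same holds for every dart of $\widehat M$. We claim that, during this time, the state of $\pi_a(z)$ in the run on $M_a$ is the image under $\pi_a$ of the reference state of $z$.

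The claim holds initially, because $\pi_a$ commutes with $\sigma$ and $\tau$. Suppose it holds before some round. On each state, $\pi_a$ is an injective renaming. By name-blindness, $\pi_a(z)$ makes the same post and requests as $z$, and sends the images of the messages of $z$. The two boards therefore agree.

The fibers of $\pi_a$ are the orbits of a group of translations that acts freely and preserves the reference run. Hence every message received by $\pi_a(z)$ lifts to exactly one message received by $z$, and conversely. If all requests return empty sets, this proves the claim for the next round. The statements about posts, requests and messages also hold in round $r$ itself.

If $r$ does not exist, all boards agree with the reference boards, which gives the first alternative. If a request succeeds in round $r$, then $p$ darts of $M_a$ each receive at least $p$ addresses, so the cost is at least $p^2>pT$. In the remaining case, the images of $W$ are $T+1$ distinct pairs formed in $M_a$ at the darts $(x,0)$. Their translates give cost at least $p(T+1)$. □

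### C.3 Proof of Theorem 5.2

Suppose an ERN separates the family $\{M_a\}$, with expected cost at most $C$ on each member. Choose $a,a'$ independently and uniformly, and put $T=\lfloor\sqrt p/2\rfloor$.

By (F2), the outputs on $M_a$ and $M_{a'}$ differ with probability at least $\frac23(1-\beta/p)$. By Lemma C.1, they can differ only if $a\in Z$, or $a'\in Z$, or the cost on $M_a$ exceeds $pT$. Markov's inequality gives

$$\frac23\Big(1-\frac\beta p\Big)\le\frac{T(T+1)}p+\frac C{pT}.$$

The first term on the right tends to $1/4$. Thus $C\ge pT/3=\Omega(p^{3/2})$ for all sufficiently large $p$.

For the first assertion, take $h=1$ and a prime $p$ between $m/(3\beta)$ and $m/\beta$. Every $M_a$ lies on the torus and has $\beta p\le m$ darts.

For the second assertion, take $h=2$, so that $M_a$ has genus $p+1$. Subdividing edges of $B$ gives an input of genus $2$ with $m-1$ or $m$ darts, on which the cost is at least $m-1$. This suffices when $g$ is bounded. Otherwise choose a prime $p\le\min\{g-1,m/\beta\}$ within a factor of three of this minimum. Since $g\le m$, we have $p=\Omega(g)$, and some $M_a$ has expected cost $\Omega(g^{3/2})$. The larger of the two bounds is $\Omega(m+g^{3/2})$. □

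### C.4 Proof of Corollary 5.3

Let $B$ be the square grid $\mathbb Z^2/3\mathbb Z^2$, with its standard homology basis. Then $M_a$ is the grid $\mathbb Z^2/3\Lambda_a$, where

$$\Lambda_a=\{(i,j):i+aj\equiv0\pmod p\}.$$

Its edge-width is three times the least $\ell_1$-norm of a nonzero vector of $\Lambda_a$. By Minkowski's theorem, this norm is at most $\sqrt{2p}$.

There are $4k$ integer vectors of norm $k\ge1$. For $k<p$, each lies in at most one $\Lambda_a$. Hence, for $p>2$, any given edge-width occurs for at most $4\sqrt{2p}$ values of $a$.

Let $C$ bound the expected cost, and choose $p$ and $T$ as in the first assertion of Theorem 5.2. By Lemma C.1, the output is correct for a uniformly random $a$ with probability at most

$$\frac{4\sqrt{2p}}p+\frac{T(T+1)}{2p}+\frac C{pT}.$$

The first two terms sum to $1/8+o(1)$. Since the total must be at least $2/3$, we obtain $C=\Omega(p^{3/2})=\Omega(m^{3/2})$. □
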